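# Counting chain-like particle assemblies without matching: unbiased, rate-optimal inference for uniformly placed molecules

Claude

*Autonomous unpublished manuscript*

**Abundances of molecular chains in multi-color microscopy are distorted by missing labels and by chance proximity. Naas et al. corrected for the first effect with an unbiased estimator and an asymptotic confidence ellipsoid, assuming that the detected particles are linked without error. We remove this assumption for molecules placed independently and uniformly in a periodic field of view, with known labeling efficiencies and a known bound on their diameter. Our estimator is exactly unbiased for any number of colors, any molecular shapes and any density. For $N$ molecules, a common efficiency $s$ and a chance proximity probability $p$, the minimax squared error has order $\min\{N^2,(N(1-s)+N^2p)/s^2\}$, and the estimator attains it after truncation. If labeling is incomplete in each channel and each color occurs on a fixed fraction of the molecules, we also obtain confidence ellipsoids with a finite-sample bound on the coverage error. In the original model, with incomplete labeling in each channel, we show that the chi-square approximation needs only a large number of full chains. We also show that, for large samples, every estimator based on that model's fragment counts has a worst-case error exponential in the number of colors.**

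Many biological structures can be stained at several consecutive sites, each in its own color. A multi-color image then carries information on how many molecules are intact and how many consist of only part of the chain. Two effects obscure these numbers. A missing label makes a long chain look like shorter ones, and unrelated particles that happen to be close make short chains look like a longer one.

For three colors A, B, C, Naas et al. [1, Theorem 2] derive an unbiased estimator of the six abundances of triplets, pairs and singlets. They also prove a chi-square limit when all six abundances grow proportionally, and point out that the framework extends to more colors. To our knowledge, this is the strongest guarantee available for the whole abundance vector. Its input is the vector of *true* numbers of detected chain fragments, so errors of the preceding matching step are not covered. The authors name dense images as a limitation.

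Related work falls into three groups.

*Sampling methods* assume that links between detected particles are known. Frank [2] and Klusowski and Wu [3] estimate the number of components of a graph from a vertex sample by inverse probability weighting [4]. The latter also give minimax lower bounds.

*Spatial methods* correct for chance proximity. Subtracting a random background from a count of close pairs underlies analyses with Ripley's K function [5], particle image cross-correlation spectroscopy [6] and SODA [7]. Other tools address conditional colocalization of three colors [8] or the number of coupled pairs [9]. Toroidal shifts as a reference for independence go back to Lotwick and Silverman [10].

*Broken-sample theory* studies two lists whose pairing has been lost. Bai and Hsing [11] and Jiao, Wu and Xu [12] determine when dependence between such lists is detectable. Bi, Schmitzer and Stier [13] estimate a joint density from many of them.

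We use ideas from all three groups. In particular, the background-corrected count for one pair of channels is classical. Our contribution is to recover all chain abundances from such counts, to construct a joint confidence region without knowing the molecular shapes, and to prove that the resulting error has the optimal order.

## Results

### Chain abundances from end-point coincidences

With $k$ channels, the type of a molecule is an interval $[a,b]\subseteq\{1,\dots,k\}$. A molecule contains all colors of $[a,b]$ exactly when it contains the two colors $a$ and $b$. The number $c_{[a,b]}$ of such molecules can therefore be estimated from two channels, whether or not the particles between them were detected. Inclusion–exclusion then gives the abundances. For three colors,

$$n_{ABC}=c_{[1,3]},\qquad n_{AB}=c_{[1,2]}-c_{[1,3]},\qquad n_B=c_{[2,2]}-c_{[1,2]}-c_{[2,3]}+c_{[1,3]}.$$

Suppose that $N$ molecules of diameter at most $r\le1/15$ are placed independently and uniformly on the unit torus, and put $p=\pi r^2$. The resulting estimator $\hat{\boldsymbol n}$ is exactly unbiased, however large the crowding $Np$ is (Theorem 4, Part 1, "Methods" section).

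### Confidence ellipsoids without linkage information

The covariance of the chance coincidences depends on the unknown shapes. We estimate it from a signed combination of shifted copies of the image. Suppose that all efficiencies are below one and that each color occurs on at least a fixed fraction of the molecules. The coverage error of the resulting ellipsoid is then at most a constant times

$$\Big(\frac1{n_*+N^2p}+p\Big)^{1/4},$$

where $n_*$ is the number of full chains (Theorem 4, Part 2). Individual abundances may vanish. Thus the singlet-only and triplet-only compositions of the experimental Settings 1 and 3 in [1] are admitted, although they violate the proportional growth condition used there.

### The cost of incomplete labeling and crowding

For a common efficiency $s$, the minimax squared error in this model is

$$\min\Big\{N^2,\ \frac{N(1-s)}{s^2}+\frac{N^2p}{s^2}\Big\}$$

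up to absolute constants (Theorem 4, Part 3). For fixed $s$ and $N\to\infty$, the relative abundances can thus be estimated with vanishing worst-case error if and only if $p\to0$. No restriction on $Np$ is needed.

### Comparison with matching-based counts

Matching introduces a bias that the labeling correction does not remove. Take $N/2$ A singlets and $N/2$ B singlets, with fixed efficiencies and $Np\le1$. Tile the torus with order $1/p$ squares of diameter at most $r$. Each square contains detected particles of both colors with probability of order $(Np)^2$. A maximum matching at threshold $r$ therefore finds at least order $N^2p$ pairs on average, although none exist. At fixed density this is a constant fraction of $N$, whereas the error of $\hat{\boldsymbol n}$ is $O(\sqrt N)$.

Even error-free fragment counts lose information. For $k\ge3$, a common efficiency $s$ and $N\ge ks^{-k}$, every estimator of $n_*$ based on them has worst-case squared error at least $N(s^{-k}/2100-1/4)$ (Theorem 3, Part 3). The end-point estimator has squared error at most $N(1+3Np)/s^2$.

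For the original model with all efficiencies below one, we also prove that the ellipsoid of [1], extended to $k$ colors, has coverage error $O(n_*^{-1/2})$. This holds uniformly in all other abundances (Theorem 3, Part 2).

## Discussion

Counting chains does not require deciding which particles belong together. Under uniform placement, two-channel coincidences determine all abundances at the minimax rate, and the same image supplies their covariance. Theorem 3 keeps the model of [1] and weakens its growth condition. Theorem 4 replaces its assumption of correct linkage by an assumption on placement.

Limitations: Some assumption on placement is unavoidable, since deliberately adjacent singlets cannot be told from a pair. We treat only uniform placement with periodic boundaries. As in [1], labels are independent and their efficiencies known. Our chi-square bounds exclude channels with efficiency exactly one, and their exponents are not claimed to be optimal. Optimality of the estimator refers to the worst case, and matching may be more accurate on particular sparse images. We report no experiments.

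## Methods

### Chain-like samples and incomplete labeling

Fix $k\ge2$. A *type* is an integer interval $I=[a,b]\subseteq[1,k]$, called a *singlet* if $a=b$. There are $D=k(k+1)/2$ types. Write $\partial I=\{a,b\}$, and let $I\vee J$ be the smallest interval containing $I$ and $J$.

**Definition 1.** (Labeled sample). A sample consists of molecules $m=1,\dots,N$ with fixed types $I_m$. Molecule $m$ has one particle in each channel $j\in I_m$. This particle is detected if $Z_{mj}=1$, where the $Z_{mj}\sim\mathrm{Ber}(s_j)$ are independent and the $s_j\in(0,1]$ are known. Set

$$n_I=\#\{m:I_m=I\},\qquad c_I=\#\{m:I_m\supseteq I\},\qquad n_*=n_{[1,k]}.$$

With $c_{[a,b]}=0$ for $a=0$ or $b=k+1$, inclusion–exclusion gives

$$n_{[a,b]}=c_{[a,b]}-c_{[a-1,b]}-c_{[a,b+1]}+c_{[a-1,b+1]}.\tag{1}$$

We write this invertible relation as $\boldsymbol n=\Delta\boldsymbol c$. Put $s_F=\prod_{j\in F}s_j$. Let $Y_{mj}=Z_{mj}/s_j$ for $j\in I_m$, and $Y_{mj}=0$ otherwise.

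We denote by $F_D$ the $\chi^2_D$ distribution function and by $\mathcal N$ a standard normal vector in $\mathbb R^D$. Inequalities between symmetric matrices refer to the positive semidefinite order. A statistic involving the inverse of an estimated covariance is set to zero if that estimate is not positive definite.

### Bounds for indistinguishable samples

Our lower bounds rest on two lemmas. The first is Le Cam's two-point bound.

**Lemma 1.** Let $L=dP_1/dP_0$ and $t_0,t_1\in\mathbb R$. Every possibly randomized estimator $T$ satisfies

$$\max_{i=0,1}\mathbb E_i(T-t_i)^2\ge\frac{(t_1-t_0)^2}{8\,\mathbb E_0L^2}.$$

**Proof.** Since $(T-t_0)^2+(T-t_1)^2\ge(t_1-t_0)^2/2$, the maximum is at least $\frac14(t_1-t_0)^2\int\min(dP_0,dP_1)$. The Bretagnolle–Huber inequality [14, Lemma 2.6] bounds the integral below by $\frac12\exp(-\mathbb E_1\log L)$. By Jensen's inequality, $\mathbb E_1\log L\le\log\mathbb E_0L^2$. □

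The second is an elementary variant, for partial pairing, of the second-moment calculations in [11,12].

**Lemma 2.** Let $\mu$ be a probability measure. Let $\kappa\ge-1$ be a bounded kernel whose $\mu$-integral in either variable vanishes, and put $\omega=\int\kappa^2\,d\mu^{\otimes2}$. Under $P_d$, draw $M$ independent pairs, $d$ of them from $(1+\kappa)\mu^{\otimes2}$ and the others from $\mu^{\otimes2}$. Observe the lists of first and of second coordinates, shuffled uniformly and independently. Then $L=dP_d/dP_0$ satisfies

$$\mathbb E_0L^2\le\sum_{l=0}^d\Big(\frac{d^2\omega}{M^2}\Big)^l.$$

**Proof.** $L$ is the average of $\prod(1+\kappa(x_i,y_j))$ over all matchings of size $d$ between the lists. Expanding the product gives

$$L=\sum_{l=0}^d\binom dl\binom Ml^{-2}\sum_{|F|=|F'|=l}\Pi_{F,F'},$$

where $\Pi_{F,F'}$ is the average of $\prod_{i\in F}\kappa(x_i,y_{\pi(i)})$ over bijections $\pi:F\to F'$. Terms with different $(F,F')$ are orthogonal under $P_0$, because some variable occurs in only one of them. Jensen's inequality gives $\mathbb E_0\Pi_{F,F'}^2\le\omega^l$. The claim follows from $\binom dl/\binom Ml\le(d/M)^l$. □

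### Estimating abundances from fragment counts

**Definition 2.** (Fragment counts). A *fragment* is a maximal run of consecutive detected particles within one molecule. Let $W_I$ be the number of fragments of type $I$. Define

$$\tilde c_I=\frac1{s_I}\sum_{J\supseteq I}W_J,\qquad\tilde{\boldsymbol n}=\Delta\tilde{\boldsymbol c},\qquad\Sigma_{IJ}(\boldsymbol c)=\Big(\frac1{s_{I\cap J}}-1\Big)c_{I\vee J},$$

$$\tilde\Xi=(\tilde{\boldsymbol n}-\boldsymbol n)^T\big(\Delta\Sigma(\tilde{\boldsymbol c})\Delta^T\big)^{-1}(\tilde{\boldsymbol n}-\boldsymbol n).$$

For $k=3$ these are the model, the estimator and the quadratic form of [1, Theorem 2].

**Theorem 3.** Assume the model of Definitions 1 and 2.

*Part 1:* $\tilde{\boldsymbol n}$ is unbiased, and $\operatorname{Var}\tilde n_*=n_*\big((s_1\cdots s_k)^{-1}-1\big)$.

*Part 2:* If all $s_j<1$, there is a constant $C=C(k,s_1,\dots,s_k)$ such that for every $\boldsymbol n$ with $n_*\ge1$,

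$$\sup_x|P(\tilde\Xi\le x)-F_D(x)|\le Cn_*^{-1/2}.$$

*Part 3:* Let $k\ge3$ and $s_1=\dots=s_k=s$. For every $N$ and every estimator $T(\boldsymbol W)$, there is a sample of $N$ molecules with

$$\mathbb E(T-n_*)^2\ge\frac{N^2}{700(Ns^k+2k)}-\frac N4.$$

**Proof.** *Part 1:* We have $\tilde c_I=\sum_m\prod_{j\in I}Y_{mj}$. For $j\in I_m$, $\mathbb EY_{mj}=1$ and $\mathbb EY_{mj}^2=1/s_j$. A molecule contains both $I$ and $J$ exactly when it contains $I\vee J$. Hence $\tilde{\boldsymbol c}$ has mean $\boldsymbol c$ and covariance $\Sigma=\Sigma(\boldsymbol c)$. Finally, $\tilde n_*=\tilde c_{[1,k]}$.

*Part 2:* Constants in $\lesssim$ depend only on $k$ and the $s_j$. Distinct multilinear monomials, including the constant one, are linearly independent on $\{0,1\}^{I_m}$, and every point of this cube has positive probability. Thus the contribution of molecule $m$ has a positive definite covariance on the coordinates $I\subseteq I_m$. There are finitely many types, so summation over $m$ gives

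$$\Sigma\gtrsim\operatorname{diag}(c_I).\tag{2}$$

Bentkus' theorem [15] concerns independent centered vectors $V_m\in\mathbb R^D$ whose sum has identity covariance. It states that the law of the sum and that of $\mathcal N$ differ on convex sets by at most an absolute constant times $D^{1/4}\sum_m\mathbb E|V_m|^3$. Apply it to $G=\Sigma^{-1/2}(\tilde{\boldsymbol c}-\boldsymbol c)$. Exactly $c_I\ge n_*$ molecules contribute to $\tilde c_I$, each by a bounded amount. By (2), the error is

$$\lesssim\sum_Ic_I\cdot c_I^{-3/2}\lesssim n_*^{-1/2}.\tag{3}$$

Next, $|\tilde c_{I\vee J}-c_{I\vee J}|\lesssim|G|\sqrt{c_{I\vee J}}\le|G|\sqrt{c_Ic_J/n_*}$. Together with (2), this yields

$$\|\Sigma^{-1/2}\Sigma(\tilde{\boldsymbol c})\Sigma^{-1/2}-\mathrm{Id}\|\le\varepsilon|G|,\qquad\varepsilon=C'n_*^{-1/2}.$$

The event $\varepsilon|G|>1/2$ has probability at most $4D\varepsilon^2$. Outside it, $\big|\tilde\Xi^{1/2}-|G|\big|\le\varepsilon|G|^2\le|G|/2$. The events $\{\tilde\Xi\le y^2\}$ and $\{|G|\le y\}$ can then differ only if

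$$\tfrac23y\le|G|\le2y\quad\text{and}\quad\big||G|-y\big|\le4\varepsilon y^2.$$

This shell has Gaussian measure $O(\varepsilon)$ uniformly in $y\ge0$, because the density of $|\mathcal N|$ at $z$ is $O(z^{-2})$. Applying (3) to the shell, which is a difference of two balls, and to $\{|G|\le y\}$ proves the claim.

*Part 3:* For $\theta\in[0,1)$, draw independent sign pairs $(\xi_m,\zeta_m)\in\{\pm1\}^2$ with probabilities $(1+\theta\xi\zeta)/4$. Let molecule $m$ contain the channels $2,\dots,k-1$, together with channel $1$ if $\xi_m=1$ and channel $k$ if $\zeta_m=1$. Then $n_*\sim\mathrm{Bin}(N,(1+\theta)/4)$.

Draw $Z_{mj}$ for all $j\in[1,k]$, including absent particles. Put $m$ in group $j$ if its first zero is $Z_{mj}$, and in group $0$ if it has none. Reveal the groups and the sign pairs in group $0$. For each group $j\ge1$, reveal the unordered list of the $\xi_m$ and the unordered list of the $\zeta_m$.

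In group $j\ge1$, the fragments to the left of $j$ are determined by $\xi_m$. Those to the right are determined by $\zeta_m$ and the independent variables $Z_{ml}$, $l>j$. The conditional law of $\boldsymbol W$ given the revealed data is therefore free of $\theta$. Hence $T$ is a randomized estimator based on these data.

Compare $\theta=(Ns^k+2k)^{-1/2}$ with $\theta=0$, conditioning first on the groups. Each member of group $0$ contributes a factor $1+\theta^2$ to the second moment of the likelihood ratio. By Lemma 2 with $\kappa=\theta\xi\zeta$ and $d=M$, each other group contributes at most $(1-\theta^2)^{-1}$. Group $0$ has size $\mathrm{Bin}(N,s^k)$, so

$$\mathbb E_0L^2\le(1+\theta^2s^k)^N(1-\theta^2)^{-k}\le e^{\theta^2(Ns^k+2k)}=e.$$

By Lemma 1, under one of the two priors,

$$\frac{N^2\theta^2}{128e}\le\mathbb E(T-\mathbb En_*)^2\le2\,\mathbb E(T-n_*)^2+\frac N2.$$

The maximal risk is at least the prior average, and $256e<700$. □

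### Estimating abundances from unlinked point clouds

**Definition 3.** (Unlinked image). Let $\mathbb T=\mathbb R^2/\mathbb Z^2$ with its Euclidean distance, let $0<r\le1/15$ be known, and put $p=\pi r^2$. The particles of a labeled sample lie at

$$x_{mj}=U_m+u_{mj},\qquad j\in I_m.$$

The $U_m$ are independent, uniform on $\mathbb T$ and independent of the labels. The offsets $u_{mj}\in\mathbb R^2$ are fixed and unknown, with $|u_{mj}-u_{ml}|\le r$. Only the sets $X^{(j)}=\{x_{mj}:j\in I_m,\ Z_{mj}=1\}$, $j=1,\dots,k$, are observed.

Random shapes that obey the diameter bound and are independent of positions and labels are covered by conditioning.

**Definition 4.** (End-point estimator). For an even function $g$ on $\mathbb T$, define $Q[g]\in\mathbb R^D$ by $Q_{[a,a]}[g]=0$ and

$$Q_{[a,b]}[g]=\frac1{s_as_b}\sum_{x\in X^{(a)}}\sum_{y\in X^{(b)}}g(x-y),\qquad a<b.$$

With $h(z)=(\mathbf 1\{|z|\le r\}-p)/(1-p)$, set

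$$\hat c_{[a,a]}=|X^{(a)}|/s_a,\qquad\hat c_{[a,b]}=Q_{[a,b]}[h]\quad(a<b),\qquad\hat{\boldsymbol n}=\Delta\hat{\boldsymbol c}.$$

**Definition 5.** (Shift covariance estimator). Let $q\ge3$ be the largest odd integer not exceeding $1/(5r)$. The quarter turn $v\mapsto v^\perp$ splits the nonzero points of the grid $q^{-1}\mathbb Z^2/\mathbb Z^2$ into orbits of size four. Let $\mathcal V$ contain one point of each orbit, so that $|\mathcal V|=(q^2-1)/4$ has order $1/p$. Define

$$g_v(z)=\tfrac12\big(h(z-v)+h(z+v)-h(z-v^\perp)-h(z+v^\perp)\big),$$

$$\Lambda_{IJ}(\boldsymbol c)=\Big(\frac1{s_{\partial I\cap\partial J}}-1\Big)c_{I\vee J},\qquad\hat K=\frac1{|\mathcal V|}\sum_{v\in\mathcal V}Q[g_v]Q[g_v]^T,\qquad\hat\Gamma=\Lambda(\hat{\boldsymbol c})+\hat K.$$

**Theorem 4.** Assume the model of Definition 3.

*Part 1:* $\hat{\boldsymbol n}$ is unbiased. With $s=\min_js_j$, for every type $I$,

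$$\operatorname{Var}\hat n_I\le48\,\frac{N(1-s)+N^2p}{s^2},\qquad\operatorname{Var}\hat n_*\le n_*\Big(\frac1{s_1s_k}-1\Big)+\frac{3N^2p}{s_1s_k}.\tag{4}$$

*Part 2:* Suppose that $N\ge1$, that all $s_j<1$, and that $c_{[j,j]}\ge\gamma N$ for all $j$ and some $\gamma>0$. Then

$$\Xi=(\hat{\boldsymbol n}-\boldsymbol n)^T(\Delta\hat\Gamma\Delta^T)^{-1}(\hat{\boldsymbol n}-\boldsymbol n)$$

satisfies

$$\sup_x|P(\Xi\le x)-F_D(x)|\le C\Big(\frac1{n_*+N^2p}+p\Big)^{1/4},\tag{5}$$

where $C$ depends only on $k$, $\gamma$ and the $s_j$. In particular, the region $\{\boldsymbol n:\Xi\le F_D^{-1}(1-\alpha)\}$ has coverage $1-\alpha$ up to this error.

*Part 3:* Let $s_1=\dots=s_k=s$ and $N\ge2$. Define

$$\mathcal R=\inf_T\,\sup\,\max_I\mathbb E(T_I-n_I)^2,$$

where $T$ ranges over all estimators based on the image, and the supremum is over all samples of at most $N$ molecules and all admissible offsets. Then

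$$\frac\rho{2304}\le\mathcal R\le48\rho,\qquad\rho=\min\Big\{N^2,\frac{N(1-s)+N^2p}{s^2}\Big\}.\tag{6}$$

The upper bound is achieved by truncating the entries of $\hat{\boldsymbol n}$ to $[0,N]$.

**Proof.** *Part 1:* For a molecule $m$, put

$$\ell_{m,I}=\prod_{j\in\partial I}Y_{mj}-\mathbf 1\{I\subseteq I_m\}.$$

Since $\partial I\subseteq I_m$ is equivalent to $I\subseteq I_m$, this variable is centered, and it vanishes unless $I\subseteq I_m$. For a pair $e=\{m,m'\}$ of distinct molecules and $a<b$, put

$$\psi_{e,[a,b]}[g]=Y_{ma}Y_{m'b}\,g(x_{ma}-x_{m'b})+Y_{m'a}Y_{mb}\,g(x_{m'a}-x_{mb}).$$

Terms with absent particles are omitted, and singlet coordinates are zero. Write $\psi_e=\psi_e[h]$. As $h=1$ on differences within a molecule,

$$\hat{\boldsymbol c}-\boldsymbol c=\sum_m\ell_m+\sum_e\psi_e.\tag{7}$$

Because $\int h=0$, integrating $\psi_e$ over either $U_m$ or $U_{m'}$ gives zero. The $\ell_m$ are independent and do not involve positions. Thus all summands in (7) are centered and mutually uncorrelated. This proves unbiasedness and shows that

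$$\Gamma:=\operatorname{Cov}(\hat{\boldsymbol c})=\Lambda(\boldsymbol c)+K,\qquad K=\sum_e\mathbb E\,\psi_e\psi_e^T.$$

From $\int h^2=p/(1-p)$ and $p\le\pi/225$ we get $K_{II}\le3N^2p/s_{\partial I}$. Hence

$$\operatorname{Var}\hat c_I\le c_I\Big(\frac1{s_{\partial I}}-1\Big)+\frac{3N^2p}{s_{\partial I}}\le3\,\frac{N(1-s)+N^2p}{s^2}.$$

This gives (4), since (1) has at most four terms and $\hat n_*=\hat c_{[1,k]}$.

*Part 2:* Constants now depend only on $k$, $\gamma$ and the $s_j$. Set

$$\delta^2=\frac1{n_*+N^2p}+p,\qquad\sigma_I^2=\begin{cases}N&\text{if $I$ is a singlet,}\\c_I+N^2p&\text{otherwise.}\end{cases}$$

We may assume $\delta\le1/4$. Distinguishing $Np\ge1$ from $Np<1$ shows that $1/N\le2\delta^2$. Consequently,

$$c_I\le\sigma_I^2,\qquad\sigma_I^{-2}\le2\delta^2,\qquad\operatorname{Var}\hat c_I\lesssim\sigma_I^2.\tag{8}$$

*Step 1: The covariance is nondegenerate.* The monomials $\prod_{j\in\partial I}Y_{mj}$, $I\subseteq I_m$, are distinct. The argument for (2) therefore gives $\Lambda(\boldsymbol c)\gtrsim\operatorname{diag}(c_I)$.

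For $\lambda\in\mathbb R^D$, let $\lambda_{jl}$ be its coordinate at the interval with end points $j$ and $l$. Since $h$ is even,

$$\lambda\cdot\psi_e=\sum_{j\in I_m,\ l\in I_{m'},\ j\ne l}\lambda_{jl}\,h(x_{mj}-x_{m'l})\,Y_{mj}Y_{m'l}.$$

The second-moment matrix of $(Y_{mj})_{j\in I_m}$ is at least $\beta\,\mathrm{Id}$, where $\beta=\min_j(1/s_j-1)>0$. That of the products $Y_{mj}Y_{m'l}$ is a Kronecker product of two such matrices, so it is at least $\beta^2\,\mathrm{Id}$. Conditioning on the positions and then using $\int h^2\ge p$ gives

$$\mathbb E(\lambda\cdot\psi_e)^2\ge\beta^2p\sum_{j\in I_m,\ l\in I_{m'},\ j\ne l}\lambda_{jl}^2.$$

In the sum over $e$, the coordinate $I=[a,b]$ with $a<b$ occurs $c_{[a,a]}c_{[b,b]}-c_I$ times. Moreover,

$$c_I+p\,(c_{[a,a]}c_{[b,b]}-c_I)\ge c_I/2+\gamma^2N^2p.$$

For singlets, $c_I\ge\gamma N$. Altogether,

$$\Gamma\gtrsim\operatorname{diag}(\sigma_I^2).\tag{9}$$

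*Step 2: Properties of the kernels.* Distinct grid points are at least $5r$ apart. Each $g_v$ equals $\pm1/(2(1-p))$ on four discs of radius $r$ around nonzero grid points, and is zero elsewhere. It is even, has integral zero and vanishes for $|z|\le r$. Hence $Q[g_v]=\sum_e\psi_e[g_v]$. For $g=h$ and for $g=g_v$ we have:

**(a)** $\psi_{e,I}[g]$ is uniformly bounded. On integrating over the position of either molecule of $e$, with all other variables fixed, it has integral $0$ and its absolute value has integral $O(p)$.

Let $\Phi(w)$ be the area of overlap of two discs of radius $r$ whose centers differ by $w$. For $|w|\le2r$, discs around distinct grid points remain disjoint when one is shifted by $w$. Therefore

$$\int h(z)h(z+w)\,dz=\frac{\Phi(w)-p^2}{(1-p)^2},\qquad\int g_v(z)g_{v'}(z+w)\,dz=\frac{\mathbf 1\{v=v'\}\,\Phi(w)}{(1-p)^2}.$$

By evenness, each term of $\psi_{e,I}[g]$ is a bounded function of the labels times $g(U_m-U_{m'}+u_{mj}-u_{m'l})$ for some $j,l$. Any two of the offsets $u_{mj}-u_{m'l}$ differ by at most $2r$. This gives:

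**(b)** $\mathbb E\,\psi_{e,I}[g_v]\psi_{e,J}[g_{v'}]$ is zero if $v\ne v'$, and equals $\mathbb E\,\psi_{e,I}\psi_{e,J}+O(p^2)$ if $v=v'$.

*Step 3: Fourth moments.* For $i=1,\dots,4$, let $f_i$ be a variable as in (a) belonging to the pair $e_i$. View $e_1,\dots,e_4$ as the edges of a multigraph on the molecules they contain. The covariance $\operatorname{Cov}(f_1f_2,f_3f_4)$ vanishes if some vertex has degree one, by (a). It also vanishes if $e_1\cup e_2$ and $e_3\cup e_4$ are disjoint. Two cases remain.

(i) The multigraph is connected and has $\nu\in\{2,3,4\}$ vertices. Bound the factors outside a spanning tree by constants, and integrate out the leaves of the tree one at a time. This gives $\mathbb E|f_1f_2f_3f_4|\lesssim p^{\nu-1}$. The product $\mathbb E[f_1f_2]\,\mathbb E[f_3f_4]$ is zero unless $e_1=e_2$ and $e_3=e_4$, in which case it is $O(p^2)$ and $\nu\le3$. Summed over all edges, case (i) contributes at most a constant times

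$$H=N^2p+N^3p^2+N^4p^3.$$

(ii) The multigraph consists of two disjoint double edges, with $e_1\cap e_2=\emptyset$ and $\{e_3,e_4\}=\{e_1,e_2\}$. The covariance is then a product of two expectations, one for each double edge, each of size $O(p)$.

If neither $I$ nor $J$ is a singlet, then

$$\frac H{\sigma_I^2\sigma_J^2}\le\frac1{\sigma_I^2}+\frac1N+p\lesssim\delta^2.\tag{10}$$

*Step 4: The covariance estimator.* Both $K_{IJ}$ and $\hat K_{IJ}$ vanish if $I$ or $J$ is a singlet. Otherwise, (a) and (b) give

$$|\mathbb E\hat K_{IJ}-K_{IJ}|\lesssim N^2p^2\le\delta\sigma_I\sigma_J.$$

Expand $\operatorname{Var}\hat K_{IJ}$ as an average over $(v,v')\in\mathcal V^2$ of sums of the covariances in Step 3. Case (i) contributes $O(H)$. By (b), case (ii) contributes only when $v=v'$, for a total of $O(N^4p^2/|\mathcal V|)=O(H)$.

The entry $\Lambda_{IJ}(\hat{\boldsymbol c})-\Lambda_{IJ}(\boldsymbol c)$ vanishes if $I$ and $J$ are distinct singlets. In all other cases, (8) bounds its mean square by a constant times

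$$\sigma_{I\vee J}^2\le\max(\sigma_I^2,\sigma_J^2)\le2\delta^2\sigma_I^2\sigma_J^2.$$

With (9) and (10), we conclude that

$$\mathbb E\|\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}-\mathrm{Id}\|^2\lesssim\delta^2.\tag{11}$$

*Step 5: Normal approximation.* We use Stein's method, with a decomposition in the spirit of [16] and the multivariate equation of [17]. Put

$$R_m=\sum_{e\ni m}\psi_e,\qquad A_m=\Gamma^{-1/2}(\ell_m+\tfrac12R_m),\qquad B_m=\Gamma^{-1/2}(\ell_m+R_m).$$

Then $G:=\Gamma^{-1/2}(\hat{\boldsymbol c}-\boldsymbol c)=\sum_mA_m$. The vector $G-B_m$ does not involve molecule $m$, and $A_m$ has conditional mean zero given all other molecules. Hence $S=\sum_mA_mB_m^T$ has mean $\mathbb EGG^T=\mathrm{Id}$. We claim that

$$\mathbb E\|S-\mathrm{Id}\|^2\lesssim\delta^2,\qquad\sum_m\mathbb E|A_m||B_m|^2\lesssim\delta.\tag{12}$$

For the first bound, by (9) it suffices that each of the following sums has variance $O(\delta^2\sigma_I^2\sigma_J^2)$. This follows from (8), (10) and these observations:

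- $\sum_m\ell_{m,I}\ell_{m,J}$ has at most $c_I$ nonzero terms, which are independent and bounded.
- $\sum_m\ell_{m,I}R_{m,J}=\sum_{e=\{m,m'\}}(\ell_{m,I}+\ell_{m',I})\psi_{e,J}$ vanishes if $J$ is a singlet. Otherwise its terms are uncorrelated by (a), so its variance is $O(N^2p)=O(\sigma_J^2)$.
- $\sum_mR_{m,I}R_{m,J}=\sum_{e_1,e_2}|e_1\cap e_2|\,\psi_{e_1,I}\psi_{e_2,J}$ vanishes if $I$ or $J$ is a singlet. Otherwise its variance is $O(H)$, because case (ii) cannot occur.

For the second bound, $\sum_m\mathbb E|\ell_{m,I}|^3\lesssim c_I\lesssim\delta\sigma_I^3$. Given molecule $m$, the terms of $R_{m,I}$ are independent, centered and bounded, with variances $O(p)$. Thus $\mathbb ER_{m,I}^2\lesssim Np$ and $\mathbb ER_{m,I}^4\lesssim Np+(Np)^2$. For non-singlet $I$, the Cauchy–Schwarz inequality yields

$$\sum_m\mathbb E|R_{m,I}|^3\lesssim N^2p+N^{-1/2}(N^2p)^{3/2}\lesssim\delta\sigma_I^3.$$

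Together with (9), this proves (12).

Let $0<\varepsilon\le1$, and let $\varphi:\mathbb R^D\to[0,1]$ be smooth with derivatives of order $j\le3$ bounded by $O(\varepsilon^{-j})$. Define

$$\varphi_\tau(x)=\mathbb E\,\varphi\big(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,\mathcal N\big),\qquad f=-\int_0^\infty\big(\varphi_\tau-\mathbb E\varphi(\mathcal N)\big)\,d\tau.$$

Then $\operatorname{tr}\nabla^2f(x)-x\cdot\nabla f(x)=\varphi(x)-\mathbb E\varphi(\mathcal N)$. Differentiating either $\varphi$ or the Gaussian density bounds the derivatives of order $j$ of $\varphi_\tau$ by a constant times

$$e^{-j\tau}\min\{\varepsilon^{-j},(1-e^{-2\tau})^{-j/2}\}.$$

Splitting the integral at $\tau=\varepsilon^2$ shows that the second and third derivatives of $f$ are $O(1/\varepsilon)$. Taylor's formula and (12) now give

$$\begin{aligned}\mathbb E[G\cdot\nabla f(G)]&=\sum_m\mathbb E\big[A_m\cdot(\nabla f(G)-\nabla f(G-B_m))\big]\\&=\mathbb E\operatorname{tr}\big(S\,\nabla^2f(G)\big)+O(\delta/\varepsilon)\\&=\mathbb E\operatorname{tr}\nabla^2f(G)+O(\delta/\varepsilon).\end{aligned}$$

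Hence $|\mathbb E\varphi(G)-\mathbb E\varphi(\mathcal N)|\lesssim\delta/\varepsilon$. By mollification, the indicator of any centered ball lies between two such functions that differ only on a shell of width $4\varepsilon$. That shell has Gaussian measure $O(\varepsilon)$. Taking $\varepsilon=\sqrt\delta$ gives

$$\sup_x|P(|G|^2\le x)-F_D(x)|\lesssim\sqrt\delta.\tag{13}$$

*Step 6: Studentization.* By Markov's inequality, the norm in (11) is at most $\sqrt\delta\le1/2$ outside an event of probability $O(\delta)$. In that case $\hat\Gamma$ is positive definite and

$$\frac{|G|^2}{1+\sqrt\delta}\le\Xi\le\frac{|G|^2}{1-\sqrt\delta}.$$

Since $xF_D'(x)$ is bounded, (13) implies (5).

*Part 3:* Truncation to $[0,N]$ does not increase the error and bounds it by $N$. The upper bound therefore follows from (4).

For the lower bound, take $M=\lfloor N/2\rfloor\ge N/3$ *slots*. A slot is either *paired* or *split*. A paired slot holds one molecule of type $[1,2]$, whose displacement is uniform on the disc of radius $r$. A split slot holds two singlets, one in each of the channels 1 and 2. We estimate $n_{[1,2]}$, the number of paired slots. The Bayes risk under any prior on these samples is a lower bound for $\mathcal R$.

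*The labeling term.* Draw $\theta$ uniformly from $[0,1]$, and pair the slots independently with probability $\theta$. Reveal the slot of every detected particle. Also reveal the state of each slot in which both particles are detected. The number $j$ of such slots is $\mathrm{Bin}(M,s^2)$ and is independent of the states.

The other slots carry no information, because a single detected particle is uniform in either state. Given $j$, the expected posterior variance of $\theta$ is $1/(6(j+2))$, and $\mathbb E\,\theta(1-\theta)=1/6$. The Bayes risk given $j$ is therefore

$$\frac{M-j}6+\frac{(M-j)^2}{6(j+2)}=\frac{(M-j)(M+2)}{6(j+2)}.$$

This is convex in $j$, so

$$\mathcal R\ge\frac{M(1-s^2)(M+2)}{6(Ms^2+2)}\ge\frac1{48}\min\Big\{M^2,\frac{M(1-s)}{s^2}\Big\}.\tag{14}$$

For the last step, note that $(M+2)/(Ms^2+2)\ge1/(2s^2)$ if $Ms^2\ge2$ or $s^2\ge1/2$. In the remaining case, the middle expression is at least $M^2/48$.

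*The crowding term.* Compare $d$ paired slots with none. Record an undetected particle by an extra symbol $\dagger$. Each of the two channels then gives a shuffled list of length $M$, with marginal law $\mu=s\,\mathrm{Leb}+(1-s)\delta_\dagger$. Lemma 2 applies with

$$\kappa(x,y)=\begin{cases}p^{-1}\mathbf 1\{|x-y|\le r\}-1&\text{if }x,y\in\mathbb T,\\0&\text{otherwise,}\end{cases}\qquad\omega=s^2\Big(\frac1p-1\Big).$$

Put $\eta=M\sqrt{p/2}/s$, so that $d^2\omega/M^2\le d^2/(2\eta^2)$.

If $\eta\ge1$, choose $d=\min\{M,\lfloor\eta\rfloor\}$. Then $\mathbb E_0L^2\le2$, and Lemma 1 gives $\mathcal R\ge d^2/16\ge\min\{M^2,\eta^2\}/64$. If $\eta<1$, choose $d=1$. Then $\mathbb E_0L^2\le3/(2\eta^2)$, and Lemma 1 gives $\mathcal R\ge\eta^2/12$. In both cases,

$$\mathcal R\ge\frac1{128}\min\Big\{M^2,\frac{M^2p}{s^2}\Big\}.\tag{15}$$

Averaging (14) and (15) and using $M\ge N/3$ gives $\mathcal R\ge\rho/(256\cdot9)$, which is (6). □

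In [1], a chain is specified by a bound $t$ on the distance between neighboring particles. If $(k-1)t\le1/15$, the upper bounds of Theorem 4 apply with $r=(k-1)t$. The lower bound uses only pairs and singlets, so it applies with $r=t$. For that class the minimax order is thus determined for every fixed $k$, and the two rates differ by at most a factor $(k-1)^2$ in the crowding term.

## References

1. Naas, J. et al. MultiMatch: geometry-informed colocalization in multi-color super-resolution microscopy. *Commun. Biol.* **7**, https://doi.org/10.1038/s42003-024-06772-8 (2024).
2. Frank, O. Estimation of the number of connected components in a graph by using a sampled subgraph. *Scand. J. Stat.* **5**, 177–188 (1978).
3. Klusowski, J. M. & Wu, Y. Estimating the number of connected components in a graph via subgraph sampling. *Bernoulli* **26**, 1635–1664 (2020).
4. Horvitz, D. G. & Thompson, D. J. A generalization of sampling without replacement from a finite universe. *J. Am. Stat. Assoc.* **47**, 663–685 (1952).
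5. Ripley, B. D. The second-order analysis of stationary point processes. *J. Appl. Probab.* **13**, 255–266 (1976).
6. Semrau, S., Holtzer, L., González-Gaitán, M. & Schmidt, T. Quantification of biological interactions with particle image cross-correlation spectroscopy (PICCS). *Biophys. J.* **100**, 1810–1818 (2011).
7. Lagache, T. et al. Mapping molecular assemblies with fluorescence microscopy and object-based spatial statistics. *Nat. Commun.* **9**, 698 (2018).
8. Vega-Lugo, J., da Rocha-Azevedo, B., Dasgupta, A. & Jaqaman, K. Analysis of conditional colocalization relationships and hierarchies in three-color microscopy images. *J. Cell Biol.* **221**, e202106129 (2022).
9. Yan, X., Yu, P. Y., Srinivasan, A., Abdul Rehman, S. & Prigozhin, M. B. Identifying intermolecular interactions in single-molecule localization microscopy. Preprint.
10. Lotwick, H. W. & Silverman, B. W. Methods for analysing spatial processes of several types of points. *J. R. Stat. Soc. B* **44**, 406–413 (1982).
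11. Bai, Z. & Hsing, T. The broken sample problem. *Probab. Theory Relat. Fields* **131**, 528–552 (2005).
12. Jiao, S., Wu, Y. & Xu, J. The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619 (2025).
13. Bi, H., Schmitzer, B. & Stier, T. D. Density estimation from batched broken random samples. arXiv:2602.09833 (2026).
14. Tsybakov, A. B. *Introduction to Nonparametric Estimation* (Springer, 2009).
15. Bentkus, V. A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* **49**, 311–323 (2005).
16. Barbour, A. D., Karoński, M. & Ruciński, A. A central limit theorem for decomposable random variables with applications to random graphs. *J. Comb. Theory B* **47**, 125–145 (1989).
17. Götze, F. On the rate of convergence in the multivariate CLT. *Ann. Probab.* **19**, 724–739 (1991).
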